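# The critical lag for delay feedback control of superlinear McKean–Vlasov equations with common noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much superlinear growth a feedback with response lag $\tau$ can overcome in a McKean–Vlasov stochastic differential equation with common noise and additive control. Suppose that the drift is Lipschitz up to a logarithmic factor, with expansion rates $a\log R$ in the state and $b\log R$ in the conditional law at distance $R$ from the origin. Suppose that the individual and common noise coefficients are Lipschitz and grow at most like $R^\theta$ and $R^{\theta_0}$. In every dimension, a predictor feedback keeps all moments bounded, if they are finite initially, provided that
$$\theta+a\tau<1\qquad\text{and}\qquad\theta_0+(a+b)\tau<1.$$
The condition belonging to an absent noise is dropped.

We prove the converse for scalar equations with exactly these growth rates, slope bounded below, increasing interaction through the conditional mean, and noise coefficients that depend only on the state and are bounded away from zero. If either inequality is strictly reversed, the state diverges doubly exponentially in probability under *every* control with lag $\tau$. In this class, with additive noise, an arbitrarily weak common noise changes the critical lag from $1/a$ to $1/(a+b)$, and so does passing to any finite number of particles. If the noise grows linearly and the slope of the drift tends to infinity, however slowly, no positive lag can be tolerated.

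## 1 Introduction

A large population of interacting agents, exposed to individual noises and to one shared noise $W^0$, is modelled by a McKean–Vlasov stochastic differential equation (MV-SDE) with common noise [1]. With a control $u$ it reads
$$
dX(t)=\big(f(X(t),\mu_t)+u(t)\big)dt+g(X(t),\mu_t)\,dW_t+g^0(X(t),\mu_t)\,dW^0_t, \tag{1.1}
$$
where $\mu_t=\mathcal L^1(X(t))$ is the conditional law given the common randomness. A controller with response lag $\tau$ must choose $u(t)$ from what is known at time $t-\tau$.

Chen, Li and Yuan [2] proved that, for globally Lipschitz coefficients, the feedback $-\alpha X(t-\tau)$ makes (1.1) bounded in mean square when $\alpha$ is large and $\tau$ is small. They also obtained exponential stability when the origin is an equilibrium. Their work continues [3, 4]. Superlinear coefficients have been treated under dissipativity conditions at infinity [5, 6] and, for sampled data, with high probability under local conditions [7]. These papers give sufficient bounds on the lag or the sampling period. Necessary and sufficient conditions are known for linear systems [8, 9], including linear mean-field systems [10].

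Without noise the length of the lag is no obstacle. Krstic [11] showed that predictor feedback compensates any input delay in a stabilizable nonlinear system whose solutions do not explode. It is therefore natural to ask whether the growth restrictions of the stochastic theory come from the chosen controllers or from the problem itself.

The aim of this paper is to answer that question. The borderline is a drift of order $|x|\log|x|$, which causes no explosion. If the state has size $R$ during one lag interval, a noise increment of size $R^\theta$ is amplified by $R^{a\tau}$ before any controller can respond. An individual increment leaves the conditional law unchanged. A common increment moves the whole population and is amplified by $R^{(a+b)\tau}$. We prove that this count gives the exact answer. The main contributions are as follows.

- In any dimension, under the logarithmic Lipschitz and growth conditions of Assumptions 1 and 2, and for initial values with all moments, one explicit feedback keeps all moments of the state and the control bounded if $\theta+a\tau<1$ and $\theta_0+(a+b)\tau<1$ (Theorem 4.1).

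- For the scalar equations of Assumption 3 with $\theta,\theta_0<1$, the critical lag is exactly
$$
\tau_c=\min\Big\{\frac{1-\theta}{a},\ \frac{1-\theta_0}{a+b}\Big\},
$$
where the term of an absent noise is omitted. Beyond $\tau_c$, no control achieves even boundedness in probability, whatever its size, memory or knowledge of the past noise (Theorems 5.1 and 5.2). The noise intensities do not enter the formula.

- In the same class without common noise, every finite particle system has critical lag $(1-\theta)/(a+b)$, whereas the mean-field limit has $(1-\theta)/a$ (Theorem 5.3). This contrasts with the equivalence between an MV-SDE and its particle system obtained, in a different setting, in [4].

- In the scalar class with linearly growing noise, a drift whose slope tends to $+\infty$ defeats every control with any positive lag (Theorem 5.4). So the Lipschitz hypothesis of [2] reflects a real obstruction.

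- Under Assumption 1, if the noise vanishes at the origin and is weak enough, the same feedback gives moment exponential stability for the lags of the first item (Theorem 6.1).

To our knowledge, no exact limit of this kind was known even for a scalar SDE without interaction. The closest result in spirit is Guo's critical growth exponent for discrete-time systems with an unknown parameter [12]. There the obstacle is ignorance of the model, while here the model is known.

Feedback through conditional expectations comes from the linear theory [8–10]. We also use a logarithmic uniqueness argument (compare [13]), Gross's device of a time-dependent integrability exponent [14], and resampling as in Efron and Stein [15]. Bounding fluctuations from below by shifting the noise is a known method; see [16].

Section 2 fixes the notation. Section 3 proves well-posedness and a moment inequality. Section 4 treats boundedness control, and Section 5 proves the converse. Section 6 treats stabilization and gives an example. Section 7 concludes.

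## 2 Preliminaries

Let $|\cdot|$ be the Euclidean or trace norm. Let $\mathbb W_2$ be the Wasserstein distance on $\mathcal P_2(\mathbb R^d)$, and put $\|\mu\|=\mathbb W_2(\mu,\delta_0)$.

For $i=0,1$, let $(\Omega^i,\mathbb P^i)$ be the product of a standard probability space and the Wiener space of $\mathbb R^{d'}$-valued paths. The coordinate Brownian motions are $W^0$ on $\Omega^0$ and $W$ on $\Omega^1$. The first factors carry $X(0)$ and any randomization used by the controller. On $\Omega=\Omega^0\times\Omega^1$ with the product measure $\mathbb P$, let $\mathcal F_t$ be the completed $\sigma$-algebra generated by the first factors and by both Brownian motions up to time $t$.

We write $\mathbb E^1$ for integration over $\Omega^1$, $\mathcal L^1$ for the law under $\mathbb P^1$, and $\|\cdot\|_p$ for the norm of $L^p(\mathbb P)$. Conditioning on $\mathcal F_s$ is denoted by $\mathbb E_s$ and $\mathbb P_s$. The operators $\mathbb E_s$ and $\mathbb E^1$ commute. We put $\Pi_t=\mathbb E_{(t-\tau)^+}$, and take the optional projection when $\Pi_t$ is applied to a process.

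**Definition 2.1.** A *control with lag* $\tau>0$ is a process $u$ with locally integrable paths that is progressively measurable for $(\mathcal F_{(t-\tau)^+})_{t\ge0}$. A *solution* of (1.1) is a continuous adapted process on $[0,\infty)$ that satisfies (1.1) and has $\sup_{t\le T}\mathbb E^1|X(t)|^2<\infty$ a.s. for each $T$.

This covers delayed feedback from the state, from the conditional law and from the noises themselves. Let $\mathbb S$ be the class of continuous adapted processes with $\mathbb E\sup_{t\le T}|X(t)|^p<\infty$ for all $p$ and $T$.

**Assumption 1.** The initial value has moments of all orders. There are $L>0$ and $a,b\ge0$ such that, for all $x,y,\mu,\nu$ and with $\Lambda=\log(1+|x|+|y|+\|\mu\|+\|\nu\|)$,
$$
|f(x,\mu)-f(y,\nu)|\le L(1+\Lambda)\big(|x-y|+\mathbb W_2(\mu,\nu)\big), \tag{2.1}
$$
$$
\langle x-y,f(x,\mu)-f(y,\nu)\rangle\le (L+a\Lambda)|x-y|^2+(L+b\Lambda)|x-y|\,\mathbb W_2(\mu,\nu), \tag{2.2}
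$$
$$
|g(x,\mu)-g(y,\nu)|+|g^0(x,\mu)-g^0(y,\nu)|\le L\big(|x-y|+\mathbb W_2(\mu,\nu)\big). \tag{2.3}
$$

**Assumption 2.** There are $\theta,\theta_0\in[0,1]$ such that
$$
|g(x,\mu)|\le L(1+|x|+\|\mu\|)^\theta,\qquad |g^0(x,\mu)|\le L(1+|x|+\|\mu\|)^{\theta_0}.
$$

To treat the two noises together, we call
$$
(G,A,\vartheta)=(g,a,\theta)\qquad\text{and}\qquad(G,A,\vartheta)=(g^0,a+b,\theta_0)
$$
the *individual channel* and the *common channel*. A channel is *active* if $G\not\equiv0$.

## 3 The well-posedness and the moment inequality

For a gain $\alpha>0$ we use the predictor feedback
$$
u(t)=-\Pi_t\big[f(X(t),\mu_t)+\alpha X(t)\big]. \tag{3.1}
$$

**Theorem 3.1.** Under Assumption 1, for all $\tau,\alpha>0$ the controlled system (1.1), (3.1) has a unique solution in $\mathbb S$.

**Proof.** Let $\chi:\mathbb R_+\to[0,1]$ be Lipschitz, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Then $f_n(x,\mu)=\chi((|x|+\|\mu\|)/n)f(x,\mu)$ is globally Lipschitz. Since $\Pi_t$ and $\mathbb E^1$ contract every $L^p$, Picard iteration gives a solution $X_n\in\mathbb S$ with $f_n$ in place of $f$.

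We first bound its moments. Put $Y=(1+|X_n|^2)^{1/2}$, $\bar Y=(\mathbb E^1Y^2)^{1/2}$ and $\psi(y)=y(1+\log y)$. By (2.1),
$$
|f_n|+\alpha|X_n|\le C_0\big(\psi(Y)+\psi(\bar Y)\big),
$$
with $C_0$ independent of $n$. For $q\ge2$ let $\Psi(y)=y^{q-1}\psi(y)$ and $\tilde Y=(\Pi_tY^{q-1})^{1/(q-1)}$. The map $y\mapsto\Psi(y^{1/r})$ is convex on $[1,\infty)$ for $1\le r\le q$. Hence $\mathbb E\Psi(\bar Y)$ and $\mathbb E\Psi(\tilde Y)$ are at most $\mathbb E\Psi(Y)$. Also $y^{q-1}\psi(z)\le\Psi(y)+\Psi(z)$ for $y,z\ge1$. As $\Pi_t$ is self-adjoint, the total drift $\beta_n$ of $X_n$ satisfies
$$
\mathbb E[Y^{q-1}|\beta_n|]\le C_0\mathbb E\big[(Y^{q-1}+\tilde Y^{q-1})(\psi(Y)+\psi(\bar Y))\big]\le 8C_0\,\mathbb E[Y^q(1+\log Y)].
$$
Take $p\ge2$ and $q(t)=pe^{8C_0(T-t)}$. In Itô's formula for $Y^{q(t)}$, the term $\dot q\,Y^q\log Y$ cancels the logarithmic term above. This leaves $\frac d{dt}\mathbb EY^{q(t)}\le C_{p,T}\mathbb EY^{q(t)}$, and so
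$$
\sup_n\sup_{t\le T}\mathbb E|X_n(t)|^p<\infty\qquad\text{for all }p,T. \tag{3.2}
$$

By (3.2), replacing $f_n$ by $f$ in the equation for $X_n$ changes the drift by a term that tends to zero in $L^2$, uniformly on $[0,T]$. Put
$$
D=X_n-X_k,\qquad Q=|D|^2+\mathbb E^1|D|^2+|\Pi_tD|^2,
$$
and evaluate $\Lambda$ along $X_n$ and $X_k$. We have $\Lambda\le j+e^{2\Lambda-j}$ for every $j\ge1$. Thus (2.1), (2.3) and (3.2) give
$$
\frac d{dt}\mathbb E|D|^2\le C\,\mathbb E[(1+\Lambda)Q]+\varepsilon_{n,k}\le C_1(1+j)\mathbb E|D|^2+C_Te^{-j}+\varepsilon_{n,k}, \tag{3.3}
$$
where $\varepsilon_{n,k}\to0$ as $n,k\to\infty$.

Apply Gronwall's inequality on an interval of length $1/(2C_1)$, let $n,k\to\infty$, and then let $j\to\infty$. Repeating this on successive intervals shows that $\sup_{t\le T}\mathbb E|D|^2\to0$. By (3.2) and the Burkholder–Davis–Gundy inequality, $X_n$ converges to a solution in $\mathbb S$. Inequality (3.3) with $\varepsilon_{n,k}=0$ gives uniqueness. ∎

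We next estimate the effect of a short piece of noise during the time in which the control cannot react to it. Fix $p\ge2$, $\eta>0$ and $\bar\tau\ge\tau$, and suppose that $A\bar\tau<1$ for each active channel. Put $q_A=p/(1-A\bar\tau)$ and $G_r=G(X(r),\mu_r)$, and define
$$
\mathcal K(s,w)=\sum_{\text{active}}\ \sup_{s\le r\le w}\Big(\mathbb E|G_r|^p+\eta^{p-q_A}\mathbb E|G_r|^{q_A}+\eta^p\,\mathbb E|X(r)|^p\Big)^{1/p}.
$$
In the rest of this section $C$ depends only on $p,L,a,b,\bar\tau$ and the dimensions. In particular it does not depend on $\eta$, $\alpha$ or time.

**Lemma 3.1.** Let $X$ be the solution of Theorem 3.1 and fix $T>0$. As $h\downarrow0$, uniformly for $s\ge0$ and $s+h\le w\le(s+\tau)\wedge T$,
$$
\|\mathbb E_{s+h}X(w)-\mathbb E_sX(w)\|_p\le\sqrt h\,\big(C\,\mathcal K(s,w)+o(1)\big).
$$

**Proof.** *Step 1: resampling.* Enlarge $\Omega^1$ and $\Omega^0$ by independent Brownian motions $\tilde W$ and $\tilde W^0$. Let $\mathsf S$ exchange the increments of $W$ and $\tilde W$ on $[s,s+h]$, and let $\mathsf S^0$ do the same for $W^0$ and $\tilde W^0$. Both maps preserve the measure. The conditional expectation of $X(w)\circ\mathsf S\circ\mathsf S^0$ given the original $\mathcal F_{s+h}$ is $\mathbb E_sX(w)$. Therefore
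$$
\|\mathbb E_{s+h}X(w)-\mathbb E_sX(w)\|_p\le\|X(w)-X(w)\circ\mathsf S\|_p+\|X(w)-X(w)\circ\mathsf S^0\|_p.
$$

Fix one channel, let $X'$ be the corresponding resampled process, and put $D=X-X'$. Then $D(s)=0$. The two controls agree on $[s,s+\tau]$, because they are $\mathcal F_s$-measurable there. For the individual channel the two conditional laws agree as well.

If the channel is inactive, the estimate (3.3) applies to $D$ with $\varepsilon_{n,k}=0$, and $D=0$ on $[s,s+\tau]$. Suppose from now on that it is active.

On $[s,s+h]$ we have $\|D(r)\|_q=O(\sqrt h)$ for every $q$. Hence the drift and, by (2.3), the unchanged noise each contribute $O(h)$ to $D(s+h)$. For $q\in\{p,q_A\}$ this gives
$$
\|D(s+h)\|_q\le C\sqrt h\sup_{s\le r\le s+h}\|G_r\|_q+O(h). \tag{3.4}
$$

*Step 2: a Lyapunov function with decreasing exponent.* For $r\in[s+h,w]$ put
$$
z=\frac{D}{\eta\sqrt h},\qquad \bar z=(\mathbb E^1|z|^2)^{1/2},\qquad q=q(r)=\frac p{1-A(w-r)},
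$$
$$
v(x)=x^p(1+x^2)^{(q-p)/2},\qquad V=v(|z|).
$$
Then $p\le q\le q_A$, $q(w)=p$ and $\dot q=-Aq^2/p$. The function $y\mapsto v(\sqrt y)$ is convex and increasing, so $v$ is convex. Moreover $xv'(x)\le qv(x)$. It follows that
$$
v(\bar z)\le\mathbb E^1V,\qquad v'(x)y\le v(y)+(q-1)v(x). \tag{3.5}
$$
The Hessian of $z\mapsto v(|z|)$ is bounded by $Cv(|z|)/|z|^2$, which is nondecreasing in $|z|$. By (2.3), the Itô correction is therefore at most $C(V+v(\bar z))$.

Let $\varrho=|X|+|X'|+\|\mathcal L^1(X)\|+\|\mathcal L^1(X')\|$, $\Lambda=\log(1+\varrho)$ and $b_*=A-a$. Inequality (2.2) holds along $X,X'$ with $b_*$ in place of $b$, since the laws agree in the individual channel. Itô's formula and (3.5) yield
$$
\frac d{dr}\mathbb EV\le-\frac{Aq^2}{2p}\mathbb E\big[V\log(1+|z|^2)\big]+(Aq-b_*)\mathbb E[\Lambda V]+b_*\mathbb E[\Lambda v(\bar z)]+C\,\mathbb EV. \tag{3.6}
$$
By (3.5) and Jensen's inequality,
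$$
\mathbb E[\Lambda v(\bar z)]\le\mathbb E[V\,\mathbb E^1\Lambda]\le\mathbb E[V\log(1+\mathbb E^1\varrho)].
$$

For all $x,\rho\ge0$ we have
$$
v(x)\log(1+\rho)\le\frac q{2p}v(x)\log(1+x^2)+v(x)+\rho^p. \tag{3.7}
$$
Indeed, $y=(1+x^2)^{q/(2p)}$ satisfies $y\ge1$ and $v(x)\le y^p$, and $\log(1+\rho)\le\log 2+\log y+(\rho/y)^p$.

Apply (3.7) with $\rho=\varrho$ and with $\rho=\mathbb E^1\varrho$. The corresponding coefficients in (3.6) add up to $Aq$, so the terms containing $\log(1+|z|^2)$ cancel exactly. Since $\mathbb E\varrho^p\le4^p\,\mathbb E|X|^p$, we obtain
$$
\frac d{dr}\mathbb EV\le C\,\mathbb EV+C\,\mathbb E|X(r)|^p .
$$
At $r=s+h$ we have $V\le C(|z|^p+|z|^{q_A})$, and at $r=w$ we have $V=|z|^p$. Gronwall's inequality and (3.4) complete the proof. ∎

**Theorem 3.2.** Let Assumption 1 hold, and let $A\bar\tau<1$ for each active channel. Then the solution of (1.1), (3.1) satisfies, for every $t\ge0$,
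$$
\|X(t)\|_p\le e^{-\alpha t}\|X(0)\|_p+C\Big(\int_0^te^{-2\alpha(t-s-\tau)^+}\mathcal K\big(s,(s+\tau)\wedge t\big)^2ds\Big)^{1/2}. \tag{3.8}
$$

**Proof.** If $s\le(r-\tau)^+$, then (3.1) gives $\mathbb E_s[f(X(r),\mu_r)+u(r)]=-\alpha\mathbb E_sX(r)$. Hence $\mathbb E_0X(t)=e^{-\alpha t}X(0)$, and
$$
\mathbb E_sX(t)=e^{-\alpha(t-r)}\mathbb E_sX(r)\qquad\text{for } s+\tau\le r\le t .
$$
Let $h=t/n\le\tau$ and $s=kh$ with $0\le k<n$. Put $w=(s+\tau)\wedge t$ and $w'=(s+h+\tau)\wedge t$. Then
$$
d_k:=(\mathbb E_{s+h}-\mathbb E_s)X(t)=e^{-\alpha(t-w')}(\mathbb E_{s+h}-\mathbb E_s)X(w').
$$
Replacing $X(w')$ by $X(w)$ costs $O(h)$ in $L^p$, because the stochastic integrals over $[w,w']$ have conditional mean zero.

Burkholder's inequality gives $\|X(t)-\mathbb E_0X(t)\|_p^2\le C\sum_k\|d_k\|_p^2$. Apply Lemma 3.1 and let $n\to\infty$. The Riemann sums converge because $\mathcal K$ is continuous. ∎

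## 4 Boundedness control

**Theorem 4.1.** Let Assumptions 1 and 2 hold. Suppose that
$$
\theta+a\tau<1\ \text{ if }g\not\equiv0,\qquad\theta_0+(a+b)\tau<1\ \text{ if }g^0\not\equiv0. \tag{4.1}
$$
Then, for every $\alpha>0$ and $p\ge2$, the solution of (1.1), (3.1) satisfies
$$
\sup_{t\ge0}\mathbb E\big(|X(t)|^p+|u(t)|^p\big)<\infty .
$$

**Proof.** Take $\bar\tau=\tau$. Condition (4.1) gives $A\tau<1$ and $\vartheta q_A<p$ for each active channel. By Assumption 2 and Young's inequality, for every $\eta>0$ there is a constant $C_\eta$ such that
$$
\mathbb E|G_r|^p+\eta^{p-q_A}\mathbb E|G_r|^{q_A}\le C_\eta+\eta^p\,\mathbb E|X(r)|^p .
$$
Let $\mathcal M(T)=\sup_{t\le T}\|X(t)\|_p$, which is finite by Theorem 3.1. Then $\mathcal K(s,w)\le C'_\eta+4\eta\mathcal M(T)$ for $w\le T$, and (3.8) gives
$$
\mathcal M(T)\le\|X(0)\|_p+C\Big(\tau+\frac1{2\alpha}\Big)^{1/2}\big(C'_\eta+4\eta\mathcal M(T)\big).
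$$
Since $C$ does not depend on $\eta$, we may choose $\eta$ so that the coefficient of $\mathcal M(T)$ on the right is at most $1/2$. This bounds $\mathcal M(T)$ uniformly in $T$. The bound on $u$ follows from (2.1) and the bound on the $2p$-th moment of $X$. ∎

## 5 The critical lag

We now show that (4.1) is the limit of all controls with lag $\tau$, for every equation in the following class.

**Assumption 3.** We have $d=d'=1$ and $f(x,\mu)=F(x)+H(\int y\,\mu(dy))$, and $g,g^0$ are Lipschitz functions of $x$ alone. Moreover:

1. $F,H\in C^1$, and $F'(x)/\log|x|\to a$ and $H'(x)/\log|x|\to b$ as $|x|\to\infty$, where $a,b\in[0,\infty)$.
2. $F'$ is bounded below, $H'\ge0$, and $H'>0$ if $b>0$.
3. Each active channel satisfies $\inf G>0$ and $\log G(x)/\log|x|\to\vartheta\in[0,1]$ as $|x|\to\infty$.

Throughout this section $u$ is an arbitrary control with lag $\tau$, and $X$ is any solution. Put $m(t)=\mathbb E^1X(t)$ and $\ell(x)=\log(1+|x|)$.

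Define the least slope seen from $x$ by
$$
\underline F(x)=\inf_{y\in\mathbb R}\int_0^1F'(x+r(y-x))\,dr,
$$
and define $\underline H$ in the same way. The function $c\mapsto\int_0^1\log|1+rc|\,dr$ is continuous and tends to $+\infty$ as $|c|\to\infty$, so it is bounded below. Hence the average of $\ell$ over any segment starting at $x$ is at least $\ell(x)-C$. For each $\varepsilon\in(0,1)$ it follows that
$$
\underline F\ge(1-\varepsilon)a\,\ell-C_\varepsilon,\qquad\underline H\ge(1-\varepsilon)b\,\ell-C_\varepsilon,\qquad\log G\ge(1-\varepsilon)\vartheta\,\ell-C_\varepsilon . \tag{5.1}
$$

Fix an active channel, let $B$ be its Brownian motion, and fix $0<\delta\le\tau/4$. Constants below may depend on $\delta$, $\varepsilon$, $\tau$ and the coefficients. They never depend on the time or the control.

Given $s\ge0$, let $T_\lambda:\Omega\to\Omega$ add $\lambda\int_0^\cdot\mathbf 1_{[s,s+\delta]}\,dr$ to $B$, and write $Y^\lambda=Y\circ T_\lambda$. By the Cameron–Martin theorem, $T_\lambda$ preserves null sets, and for $Y\ge0$,
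$$
\mathbb E_sY^\lambda=\mathbb E_s\big[Ye^{\lambda(B_{s+\delta}-B_s)-\lambda^2\delta/2}\big]\le e^{\lambda^2\delta/2}(\mathbb E_sY^2)^{1/2}. \tag{5.2}
$$

For $s+\delta\le t\le s+\tau$ define
$$
J(s,t)=\frac1\delta\int_s^{s+\delta}\log G(X(r))\,dr+\int_{s+\delta}^t\underline F(X(r))\,dr,
$$
$$
\bar J(s,t)=\mathbb E^1J(s,t)+\int_{s+\delta}^t\underline H(m(r))\,dr .
$$
Both are bounded below by a constant, and both decrease by at most a constant when $t$ increases.

**Lemma 5.1.** Let Assumption 3 hold and let $s+\delta\le t\le s+\tau$. Let $(Y,I)$ be one of the following pairs:

- (a) $(X(t),J(s,t))$;
- (b) $(m(t),\bar J(s,t))$, if the channel is the common one;
- (c) $(X(t),\bar J(s,t-\delta))$, if the channel is the common one, $b>0$ and $t\ge s+2\delta$.

For each $\lambda\ne0$ there is a random variable $Z_\lambda\ge0$, the same for all $t$ and all pairs, such that
$$
|Y^\lambda-Y|\ge|\lambda|\exp(I^\lambda-Z_\lambda),\qquad\mathbb E_se^{2Z_\lambda}\le C, \tag{5.3}
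$$
with $C$ independent of $\lambda$.

**Proof.** We have $X^\lambda=X$ on $[0,s]$ and $u^\lambda=u$ on $[0,s+\tau]$. Put $\Delta=(X^\lambda-X)/\lambda$ and $\bar\Delta=(m^\lambda-m)/\lambda$. Then $\bar\Delta=0$ for the individual channel, and $\bar\Delta=\mathbb E^1\Delta$ for the common channel. On $[s,s+\tau]$ the control cancels, and
$$
d\Delta_r=\big(F_r\Delta_r+H_r\bar\Delta_r+G(X^\lambda(r))\mathbf 1_{[s,s+\delta]}(r)\big)dr+\Delta_r(c_r\,dW_r+c^0_r\,dW^0_r). \tag{5.4}
$$
Here $F_r,H_r,c_r,c_r^0$ are the difference quotients of $F,H,g,g^0$. Thus $F_r\ge\underline F(X^\lambda(r))$ and $H_r\ge\underline H(m^\lambda(r))\ge0$. The quotient $H_r$ depends only on $\omega^0$, and $c,c^0$ are bounded.

Let $e^{M}$ be the stochastic exponential of $\int_s^\cdot(c\,dW+c^0dW^0)$, and put $Z=2\sup_{[s,s+\tau]}|M|$. Then $\mathbb E_se^{kZ}\le C_k$ for every $k$. With $\Phi(t,r)=\exp(\int_r^tF_v\,dv+M_t-M_r)$, variation of constants gives
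$$
\Delta_t=\int_s^t\Phi(t,r)\big(H_r\bar\Delta_r+G(X^\lambda(r))\mathbf 1_{[s,s+\delta]}(r)\big)dr. \tag{5.5}
$$

We claim that $\bar\Delta\ge0$. Only the common channel needs a proof. For some $K>0$ we have $F_r\le K(1+\log R_r)$, where $R_r=1+|X(r)|+|X^\lambda(r)|$. If $0<t-r\le1/K$, Jensen's inequality gives
$$
\Phi(t,r)\le\frac{e^{1+Z}}{t-r}\int_r^tR_v\,dv .
$$
So for almost every $\omega^0$, the quantities $\mathbb E^1\Phi(t,r)$, $H_r$ and $\bar\Delta_r$ are bounded over such $r,t\in[s,s+\tau]$. Applying $\mathbb E^1$ to (5.5) yields $\bar\Delta_t^-\le C(\omega^0)\int_s^t\bar\Delta_r^-\,dr$ for $t\le s+1/K$. Hence $\bar\Delta^-=0$ there. Repeating the argument on the following intervals proves the claim.

By (5.5), $\Delta_t>0$ for $t>s$, and Jensen's inequality gives
$$
\log\Delta_{s+\delta}\ge\frac1\delta\int_s^{s+\delta}\log G(X^\lambda(r))\,dr-Z-C .
$$
Itô's formula for $\log\Delta$ on $[s+\delta,t]$ then shows that
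$$
\log\Delta_t\ge J^\lambda(s,t)+\int_{s+\delta}^tH_r\frac{\bar\Delta_r}{\Delta_r}\,dr-2Z-C. \tag{5.6}
$$
The integral is nonnegative, which proves (a).

For the common channel, apply $\mathbb E^1$ to (5.6). By Jensen's inequality, $\mathbb E^1[\bar\Delta_r/\Delta_r]\ge1$ and $\log\bar\Delta_t\ge\mathbb E^1\log\Delta_t$. Hence
$$
\log\bar\Delta_t\ge\bar J^\lambda(s,t)-2\mathbb E^1Z-C,
$$
which proves (b).

If $b>0$, then $\inf H'>0$, and (5.5) gives $\Delta_t\ge e^{-Z-C}\int_{t-\delta}^t\bar\Delta_r\,dr$. Together with (b), this proves (c). In all cases we may take $Z_\lambda=C+2Z+2\mathbb E^1Z$. ∎

A quantity that responds this strongly to the noise is rarely small.

**Lemma 5.2.** For every pair $(Y,I)$ of Lemma 5.1 and every $x\ge0$,
$$
\mathbb P_s\big(I-\ell(Y)>x\big)\le Ce^{-x/6}.
$$

**Proof.** The event is contained in $E=\{|Y|<e^{I-x}\}$. Put $E_j=T_{j/n}^{-1}E$ for $1\le j\le n$. For $i\ne j$, compose (5.3) for $\lambda=(i-j)/n$ with $T_{j/n}$. By (5.2) this gives
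$$
|Y^{i/n}-Y^{j/n}|\ge n^{-1}\exp(I^{i/n}-Z_{ij}),\qquad\mathbb E_se^{Z_{ij}}\le C .
$$
On $E_i\cap E_j\cap\{I^{i/n}\ge I^{j/n}\}$ the left side is less than $2\exp(I^{i/n}-x)$, so $e^{Z_{ij}}>e^x/(2n)$. Using also the pair $(j,i)$, we get $\mathbb P_s(E_i\cap E_j)\le Cne^{-x}$. Bonferroni's inequality now gives
$$
\sum_{j=1}^n\mathbb P_s(E_j)\le1+Cn^3e^{-x}.
$$
By (5.2) with $\lambda=-j/n$, we have $\mathbb P_s(E)^2\le C\,\mathbb P_s(E_j)$. Therefore $\mathbb P_s(E)^2\le C(n^{-1}+n^2e^{-x})$. Take $n=\lceil e^{x/3}\rceil$. ∎

The next lemma turns escape from large states into escape with probability one. By a *size process* we mean $\ell(X)$ or, for the common channel only, also $\mathbb E^1\ell(X)$ or $\ell(m)$.

**Lemma 5.3.** Let $V_s=\sum_j\int_\delta^\tau w_j(r)y_j(s+r)\,dr$, where the $y_j$ are finitely many size processes and the $w_j\ge0$ are fixed bounded weights of positive total mass. Let $\mathcal N$ be an event. Suppose that, for some constant $R$ and all $s$ in a sequence tending to infinity,
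$$
\mathbb P_{s+\delta}(\mathcal N\cap\{V_s>R\})\le1/8\quad\text{a.s.}
$$
Then $\mathbb P(\mathcal N)=0$.

**Proof.** We have $\ell(x)+\ell(x')\ge\log|x-x'|$, and $J,\bar J$ are bounded below. So Lemma 5.1 gives, for $\lambda>0$ and $t\in[s+\delta,s+\tau]$,
$$
y_j(t)+y_j^\lambda(t)\ge\log\lambda-C-Z_\lambda-\mathbb E^1Z_\lambda .
$$
Hence we can fix a large $\lambda$, independent of $s$, with $\mathbb P_s(V_s+V_s^\lambda\le2R)\le1/4$.

The density in (5.2) is $\mathcal F_{s+\delta}$-measurable. Thus both $\mathcal N\cap\{V_s>R\}$ and its preimage under $T_\lambda$ have $\mathbb P_s$-probability at most $1/8$. It follows that $\mathbb P_s(\mathcal N\cap T_\lambda^{-1}\mathcal N)\le1/2$. By (5.2),
$$
\tfrac12\le\mathbb P_s(\mathcal N^c)+e^{\lambda^2\delta/2}\,\mathbb P_s(\mathcal N^c)^{1/2}.
$$
So $\mathbb P_s(\mathcal N^c)\ge c_0>0$ along the sequence. Lévy's zero–one law gives $\mathbf 1_{\mathcal N^c}\ge c_0$ a.s. ∎

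**Theorem 5.1.** Let Assumption 3 hold, and suppose that some active channel satisfies $\vartheta+A\tau>1$. Let $\gamma_*>0$ be the root of
$$
\vartheta e^{-\gamma_*\tau}+A\int_0^\tau e^{-\gamma_*r}dr=1 .
$$
Then for every control with lag $\tau$, every solution $X$ and every $\gamma\in(0,\gamma_*)$, as $t\to\infty$,
$$
e^{-\gamma t}\log(1+|X(t)|)\to\infty\quad\text{in probability},
$$
$$
e^{-\gamma t}\int_{t-\tau}^t\log(1+|X(r)|)\,dr\to\infty\quad\text{a.s.}
$$

**Proof.** Put $a'=(1-\varepsilon)a$, $\vartheta'=(1-\varepsilon)\vartheta$ and $\tau'=\tau-2\delta$. If the channel is the common one and $b>0$, set
$$
y_1=\mathbb E^1\ell(X),\qquad y_2=\ell(m),\qquad b'=(1-\varepsilon)b.
$$
Otherwise set $y_1=y_2=\ell(X)$ and $b'=0$. In both cases $a'+b'=(1-\varepsilon)A>0$. Define
$$
k_1=a'\mathbf 1_{[\delta,\tau'-\delta]}+\frac{\vartheta'}\delta\mathbf 1_{(\tau'-\delta,\tau']},\qquad k_2=b'\mathbf 1_{[\delta,\tau'-\delta]}.
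$$
Choose $\varepsilon$ and $\delta$ so small that $\int_0^{\tau'}(k_1+k_2)(r)e^{-\kappa r}dr=1$ for some $\kappa>\gamma$.

Apply Lemma 5.2 with $s=t-\tau'$. In the first case use the pairs (b) and (c), and apply $\mathbb E^1$ to the inequality from (c). In the second case use (a). With (5.1) we obtain, for $i=1,2$ and $t\ge\tau'$,
$$
y_i(t)\ge Q(t)-\xi(t),\qquad Q(t)=\sum_{j=1}^2\int_0^{\tau'}k_j(r)y_j(t-r)\,dr, \tag{5.7}
$$
where $\xi\ge0$ is a measurable process with $\mathbb E_{t-\tau'}\xi(t)\le C$. In particular, $\int_{\tau'}^\infty e^{-\kappa t}\xi(t)\,dt<\infty$ a.s.

Consider the functional
$$
U(t)=\sum_{j=1}^2\int_0^{\tau'}k_j(r)e^{-\kappa r}\int_{t-r}^te^{-\kappa v}y_j(v)\,dv\,dr\ \ge0 .
$$
By (5.7) and the choice of $\kappa$,
$$
\dot U(t)=e^{-\kappa t}\Big(\sum_jy_j(t)\int_0^{\tau'}k_j(r)e^{-\kappa r}dr-Q(t)\Big)\ge-e^{-\kappa t}\xi(t).
$$
Hence $U(t)$ converges a.s. to a limit $U_\infty\in[0,\infty]$.

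Let $\mathcal N=\{U_\infty=0\}$. Given $s$, put $t_0=s+\delta+\tau'$ and $V_s=e^{\kappa t_0}U(t_0)$. This has the form required in Lemma 5.3. On $\mathcal N$,
$$
V_s\le\int_{t_0}^\infty e^{-\kappa(t-t_0)}\xi(t)\,dt,
$$
and the right side has $\mathbb E_{s+\delta}$-expectation at most $C/\kappa$. Markov's inequality and Lemma 5.3 show that $U_\infty>0$ a.s.

Since $y_j\ge0$, Fubini's theorem gives $\int_t^{t+\tau'}e^{-\kappa v}Q(v)\,dv\ge U(t)$. Thus (5.7) implies
$$
\liminf_{t\to\infty}e^{-\kappa t}\int_t^{t+\tau'}y_i(v)\,dv>0\quad\text{a.s.},\qquad i=1,2. \tag{5.8}
$$
Finally, apply Lemma 5.2 with $s=t-\tau$, using (c) in the first case and (a) in the second. This gives
$$
\ell(X(t))\ge\int_{t-\tau+\delta}^{t-\delta}(a'y_1+b'y_2)(v)\,dv-\tilde\xi(t),\qquad\tilde\xi\ge0,\quad\mathbb E\tilde\xi(t)\le C .
$$
The interval of integration has length $\tau'$. The first assertion follows from (5.8) and Markov's inequality. The second follows from (5.8) and the a.s. finiteness of $\int_\tau^\infty e^{-\gamma t}\tilde\xi(t)\,dt$. ∎

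**Theorem 5.2.** Let Assumption 3 hold with $\vartheta<1$ for each active channel, and let $X(0)$ have moments of all orders. Put
$$
\tau_c=\min_{\text{active}}\frac{1-\vartheta}A,
$$
where a zero denominator or an empty minimum gives $+\infty$.

1. If $\tau<\tau_c$, the feedback (3.1) keeps all moments of the state and the control bounded on $[0,\infty)$.
2. If $\tau>\tau_c$, then under every control with lag $\tau$, every solution diverges doubly exponentially in the sense of Theorem 5.1.

**Proof.** For every small $\varepsilon>0$, Assumptions 1 and 2 hold with $a$, $b$ and the active exponents increased by $\varepsilon$. So the first assertion follows from Theorem 4.1. The second follows from Theorem 5.1. ∎

Now consider the particle system without common noise,
$$
dX^i=\Big(F(X^i)+H\Big(\frac1N\sum_{j=1}^NX^j\Big)+u^i\Big)dt+g(X^i)\,dW^i,\qquad1\le i\le N. \tag{5.9}
$$
The $W^i$ are independent. Each $u^i(t)$ may use all information about all particles up to time $(t-\tau)^+$.

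**Theorem 5.3.** Let Assumption 3 hold with $g^0\equiv0$, $g\not\equiv0$ and $\theta<1$, and let the initial values have moments of all orders. For every $N\ge1$, both conclusions of Theorem 5.2 hold for (5.9) with critical lag $(1-\theta)/(a+b)$.

**Proof.** Regard (5.9) as an equation in $\mathbb R^N$ with no dependence on the law. The Jacobian of its drift is $\operatorname{diag}(F'(x_i))+H'(\bar x)P$, where $\bar x$ is the average of the coordinates and $P$ is the orthogonal projection onto the constant vectors. Its operator norm is at most $C_\varepsilon+(a+b+\varepsilon)\log(1+|x|)$. Theorem 4.1 gives the first conclusion.

For the second, let $T_\lambda$ shift all the $W^i$ by the same amount. Then (5.2) holds with the product density and with $N\lambda^2$ in place of $\lambda^2$. Each difference quotient $\Delta^i$ solves (5.4), driven by $W^i$, with $G=g$ and $\bar\Delta=N^{-1}\sum_i\Delta^i$. The proofs for the common channel use only these two facts and that $\mathbb E^1$ is an average commuting with $T_\lambda$ and $\mathbb E_s$. They therefore apply with $X^i$ in place of $X$ and the average over $i$ in place of $\mathbb E^1$. ∎

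Lipschitz equations with linearly growing noise have $A=0$ and $\vartheta=1$, so they lie on the critical line for every $\tau$. The next theorem shows that an unbounded slope then leaves no room for any lag.

**Theorem 5.4.** Let Assumption 3 hold. Suppose that $F'(x)\to+\infty$ as $|x|\to\infty$, and that $G(x)\ge c(1+|x|)$ for one channel and some $c>0$. Then for every $\tau>0$, every control with lag $\tau$ and every solution, $|X(t)|\to\infty$ in probability.

**Proof.** If $|x|>r$, at most a fraction $2r/(|x|-r)$ of any segment starting at $x$ lies in $[-r,r]$. Hence $\underline F(x)\to\infty$ as $|x|\to\infty$.

Take $\delta=\tau/4$ and put $S(s)=\delta^{-1}\int_s^{s+\delta}\ell(X(r))\,dr$. By Lemma 5.2 for the pair (a),
$$
\ell(X(t))\ge S(s)+\int_{s+\delta}^t\underline F^+(X(r))\,dr-\xi(s,t),\qquad s+\delta\le t\le s+3\delta, \tag{5.10}
$$
where $\xi(s,t)\ge0$ is $\mathcal F_t$-measurable and $\mathbb E_s\xi(s,t)^2\le C$. Put $\zeta(s)=(1+\delta^{-1})\int_{s+\delta}^{s+3\delta}\xi(s,t)\,dt$.

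Given $\Gamma>0$, choose $R$ such that $\underline F(x)\ge\Gamma$ whenever $\ell(x)\ge R-\Gamma$. If $S(s)\ge R$, then (5.10) gives $\underline F^+(X(t))\ge\Gamma-\xi(s,t)$ on $[s+\delta,s+2\delta]$. Averaging (5.10) over $[s+2\delta,s+3\delta]$, we find that
$$
S(s)\ge R\quad\Longrightarrow\quad S(s+2\delta)\ge S(s)+\delta\Gamma-\zeta(s). \tag{5.11}
$$

Let $s\in2\delta\mathbb N$, $s_j=s+(2j+1)\delta$ and $\Theta=\sup_{n\ge1}n^{-1}\sum_{j<n}\zeta(s_j)$. The variables $d_j=\zeta(s_j)-\mathbb E_{s_j}\zeta(s_j)$ with even $j$, and those with odd $j$, form martingale difference sequences with bounded conditional variances. Summation by parts gives
$$
\Theta\le C+2\sup_n\Big|\sum_{j<n}\frac{d_j}{j+1}\Big|.
$$
By Doob's inequality, $\mathbb E_{s+\delta}\Theta\le C_1$, where $C_1$ does not depend on $\Gamma$. Choose $\Gamma$ with $\delta\Gamma=8C_1+1$. If $S(s_0)>R$ and $\Theta\le8C_1$, then (5.11) gives $S(s_n)\ge R+n$ by induction.

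Lemma 5.3 therefore applies with $V_s=S(s+\delta)$ and $\mathcal N=\{S((2k+1)\delta)\not\to\infty\}$. So $S((2k+1)\delta)\to\infty$ a.s., and the assertion follows from (5.10). ∎

## 6 Stabilization

When the noise vanishes at the origin, inequality (3.8) also gives exponential decay.

**Theorem 6.1.** Let Assumption 1 hold, and let $p\ge2$ and $\sigma,\bar\tau>0$. Suppose that each active channel satisfies $0<\vartheta\le1-A\bar\tau$ and
$$
|G(x,\mu)|\le\sigma\min\{\rho,\rho^\vartheta\},\qquad\rho=|x|+\|\mu\| .
$$
There is $c>0$, depending only on $p,L,a,b,\bar\tau$ and the dimensions, with the following property. If $\tau\le\bar\tau$ and $\sigma^2\tau<c$, and if
$$
\gamma=\frac1{2\tau}\log\frac c{\sigma^2\tau},\qquad\alpha=\gamma+\frac1{2\tau},
$$
then the solution of (1.1), (3.1) satisfies $\|X(t)\|_p\le2e^{-\gamma t}\|X(0)\|_p$ for all $t\ge0$.

**Proof.** Since $\vartheta q_A\le p\le q_A$, both $|G/\sigma|^p$ and $|G/\sigma|^{q_A}$ are at most $\rho^p$. Take $\eta=\sigma$ and put $\mathcal M(T)=\sup_{t\le T}e^{\gamma t}\|X(t)\|_p$. Then $\mathcal K(s,w)\le C\sigma e^{-\gamma s}\mathcal M(T)$ for $w\le T$. Moreover,
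$$
\int_0^te^{2\gamma(t-s)-2\alpha(t-s-\tau)^+}ds\le2\tau e^{2\gamma\tau}=\frac{2c}{\sigma^2}.
$$
So (3.8) gives $\mathcal M(T)\le\|X(0)\|_p+C\sqrt{2c}\,\mathcal M(T)$. Choose $c$ with $C\sqrt{2c}\le1/2$. ∎

The case $a=b=0$, $\theta=\theta_0=1$ is the coefficient class stabilized in [2]. We close with an example that illustrates the critical lag.

**Example 6.1.** Let $\varphi(x)=x\log(e+|x|)$, and consider
$$
dX(t)=\big(3\varphi(X(t))+\varphi(\mathbb E^1X(t))+u(t)\big)dt+(1+X(t)^2)^{\theta/2}\big(\sigma\,dW_t+\sigma_0\,dW_t^0\big),
$$
with $X(0)=1$. The drift is that of the example in [2], with a logarithmic factor inserted in each term. Assumption 3 holds with $a=3$ and $b=1$. Theorems 5.2–5.4 give the following critical lags for boundedness.

| Noise | Critical lag |
|---|---|
| None | $\infty$ |
| $\theta=0$, $\sigma>0$, $\sigma_0=0$ | $1/3$ |
| The same, with any finite number of particles | $1/4$ |
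| $\theta=0$, any $\sigma_0>0$ | $1/4$ |
| $\theta=1/2$, any $\sigma_0>0$ | $1/8$ |
| $\theta=1$, $\sigma>0$ or $\sigma_0>0$ | $0$ |

Take additive noise and $\tau=0.3$. Then (3.1) keeps all moments bounded against an individual noise of any strength. If a common noise of any positive strength is added, the state diverges under every control with this lag.

With general coefficients $a,b$ and exponents $\theta,\theta_0$, the same equation satisfies Assumptions 1 and 2 with exactly those constants. Placing it in one coordinate shows that the number $1$ in either inequality of (4.1) cannot be increased, in any dimension.

## 7 Conclusions

For MV-SDEs with a logarithmically Lipschitz drift, a predictor feedback achieves boundedness of all moments whenever $\theta+a\tau<1$ and $\theta_0+(a+b)\tau<1$. For the scalar equations of Assumption 3, every control fails once the inequality of an active channel is strictly reversed. The interaction affects the critical lag only through noise that moves the population, whether this is a common noise or the fluctuation of finitely many particles.

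Three questions are not settled here. The first is the boundary case $\tau=\tau_c$. The second is a converse for noise that vanishes at the origin, as in Theorem 6.1. The third concerns information: the feedback (3.1) uses the model and all delayed information, and we do not know whether a feedback that sees only the agent's own path attains $\tau_c$ when both noises are present.

## References

[1] R. Carmona and F. Delarue, *Probabilistic Theory of Mean Field Games with Applications*, Vols. I and II, Springer, 2018.

[2] X. Chen, X. Li and C. Yuan, The delay feedback control for the McKean–Vlasov stochastic differential equations with common noise, arXiv:2311.11703.

[3] X. Mao, J. Lam and L. Huang, Stabilisation of hybrid stochastic differential equations by delay feedback control, *Systems Control Lett.* 57 (2008), 927–935.

[4] H. Wu, J. Hu, S. Gao and C. Yuan, Stabilization of stochastic McKean–Vlasov equations with feedback control based on discrete-time state observation, *SIAM J. Control Optim.* 60 (2022).

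[5] X. Li and X. Mao, Stabilisation of highly nonlinear hybrid stochastic differential delay equations by delay feedback control, *Automatica* 112 (2020).

[6] H. Dong and X. Mao, Advances in stabilization of highly nonlinear hybrid delay systems, *Automatica* 136 (2022).

[7] K. Sun, Y. Wang, S. Zhou, W. Lin and X. Mao, High-probability sampled-data stabilization of general nonlinear stochastic systems, arXiv:2609.27345.

[8] H. Zhang and J. Xu, Control for Itô stochastic systems with input delay, *IEEE Trans. Automat. Control* 62 (2017), 350–365.

[9] J. Xu and H. Zhang, Exponential stabilization for Itô stochastic systems with multiple input delays, arXiv:1807.07223.

[10] X. Ma, Q. Qi, X. Li and H. Zhang, Optimal control and stabilization for linear continuous-time mean-field systems with delay, *IET Control Theory Appl.* 16 (2022), 283–300.

[11] M. Krstic, Input delay compensation for forward complete and strict-feedforward nonlinear systems, *IEEE Trans. Automat. Control* 55 (2010), 287–303.

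[12] L. Guo, Exploring the capability and limits of the feedback mechanism, *Proc. ICM 2002*, arXiv:math/0305011.

[13] S. Fang and T. Zhang, A study of a class of stochastic differential equations with non-Lipschitzian coefficients, *Probab. Theory Related Fields* 132 (2005), 356–390.

[14] L. Gross, Logarithmic Sobolev inequalities, *Amer. J. Math.* 97 (1975), 1061–1083.

[15] B. Efron and C. Stein, The jackknife estimate of variance, *Ann. Statist.* 9 (1981), 586–596.

[16] S. Chatterjee, A general method for lower bounds on fluctuations of random variables, *Ann. Probab.* 47 (2019), 2140–2171.
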